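# Strong consistency of the layered nearest neighbour estimate: every density and the exact moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The layered nearest neighbour (LNN) estimate $r_n(x)$ of $r(x)=\mathbb E[Y\mid X=x]$ averages the responses of those observations that span an empty rectangle with $x\in\mathbb R^d$, $d\ge2$. Biau and Devroye proved its pointwise $L_p$-consistency when $X$ has a density, $Y$ is bounded and $r$ is almost everywhere continuous. We prove that $r_n(x)\to r(x)$ almost surely, at almost every $x$, for every density and every measurable $r$, provided that $\mathbb E|Y|^{d/(d-1)}<\infty$. This moment condition is exact for each density: if it fails for a response independent of $X$, the estimate is almost surely unbounded. We also prove pointwise $L_p$-consistency whenever $\mathbb E|Y|^p<\infty$, $p>1$. The main tool is a differentiation theorem for integrable functions along rectangles of equal volume.

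## 1 Introduction

Let $X_1,X_2,\ldots$ be independent random vectors in $\mathbb R^d$, $d\geq 2$, with common law $\mu$ and density $f$. Write $R(x,y)$ for the closed axis-parallel rectangle with opposite corners $x$ and $y$. Among the first $n$ observations, $X_i$ is a *layered nearest neighbour* (LNN) of $x$ if it is the only one in $R(x,X_i)$. We denote the set of LNN by $\mathcal L_n(x)$ and its size by $L_n(x)$.

In each quadrant around $x$, the LNN are the minima of the sample for a coordinatewise order. For independent coordinates, the number of minima has order $(\log n)^{d-1}$ (Barndorff-Nielsen and Sobel [1]). Fill and Naiman [9] study almost sure properties of the associated record process. Biau and Devroye [2] showed that $\mathbb EL_n(x)\sim2^d(\log n)^{d-1}/(d-1)!$ at $\mu$-almost all $x$ if $f$ is almost everywhere continuous. For general $f$, they obtained $L_n(x)\to\infty$ in probability.

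Suppose now that $(X,Y),(X_1,Y_1),\ldots$ are independent and identically distributed, with $\mathbb E|Y|<\infty$. The LNN estimate of $r(x)=\mathbb E[Y\mid X=x]$ is
$$r_n(x)=\frac1{L_n(x)}\sum_{i=1}^nY_i\mathbf 1_{[X_i\in\mathcal L_n(x)]}.$$
The corresponding classification rule appears in Devroye, Györfi and Lugosi [7, Problem 11.6]. Lin and Jeon [13] observed that random forests with one observation per leaf are weighted versions of $r_n$.

The main theorem of [2] states that $\mathbb E|r_n(x)-r(x)|^p\to0$ for $\mu$-almost all $x$ and all $p\ge1$, if $Y$ is bounded and $r$ is almost everywhere continuous. Shi, Bhattacharjee, Balasubramanian and Polonik [16] later obtained Gaussian approximations for Poisson samples with an almost everywhere continuous density, and bias bounds under Hölder conditions. For kernel and ordinary nearest neighbour estimates, pointwise consistency is known to require no continuity (Devroye [6]; see Greblicki, Krzyżak and Pawlak [10] for complete convergence of kernel estimates with bounded $Y$). We know of no almost sure convergence theorem for the LNN estimate.

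We prove such a theorem, without continuity or boundedness, and show that the moment it requires is exactly $d/(d-1)$. The exponent has a simple heuristic explanation. By time $n$, about $(\log n)^d$ observations have been a LNN of $x$, but only about $(\log n)^{d-1}$ still are. The $j$-th of them therefore enters an average of about $j^{(d-1)/d}$ terms, as in Chow's strong law for delayed sums [4].

The main obstacle is the generality of $f$. The LNN involve rectangles of all shapes, and averages of an integrable function over such rectangles may diverge almost everywhere (Saks [15]). We get around this by summing over the shapes of a given volume, and by using the fact that a LNN sits at a corner of a rectangle of small mass.

Section 2 studies the number of LNN and averages of nonnegative variables over them. Section 3 contains the consistency theorem and its converse. The differentiation theorem behind both is proved in Section 4.

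## 2 Almost sure properties of the LNN

The density $f$ is arbitrary throughout, and $\lambda$ is Lebesgue measure. If $U$ is a nonnegative measurable function of $(X,Y)$, we write $U_i$ for its value at $(X_i,Y_i)$ and $\overline U_n(x)$ for the average of the $U_i$ over $\mathcal L_n(x)$. This section proves two theorems.

**Theorem 2.1** *For $\mu$-almost all $x$ there are constants $0<c<C<\infty$ such that, almost surely,*
$$c(\log n)^{d-1}\le L_n(x)\le C(\log n)^{d-1}\quad\text{for all large }n.$$

**Theorem 2.2** *Let $p>1$, $U\ge0$, $\mathbb EU^p<\infty$ and $g(x)=\mathbb E[U\mid X=x]$. There is a finite function $C(x)$, depending only on $f$ and $p$, such that for $\mu$-almost all $x$:*

*(i) $\limsup_n(\mathbb E\,\overline U_n(x)^p)^{1/p}\le C(x)g(x)$;*

*(ii) if $p=d/(d-1)$, then $\limsup_n\overline U_n(x)\le C(x)g(x)$ almost surely.*

We first state the analytic tool. For $\tau\in\{0,1/3\}$, the intervals $2^{-i}([0,1)+n+(-1)^i\tau)$, $n\in\mathbb Z$, form nested partitions of $\mathbb R$ indexed by the level $i\geq0$. A closed interval of length $2^{-i-2}$ lies in an interval of level $i$ for at least one $\tau$, because endpoints from the two systems are at least $2^{-i}/3$ apart. This is the familiar one-third trick.

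A choice of $\tau$ for each coordinate is called a *grid*. A *cell of shape* $k\in\mathbb N^d$, where $\mathbb N=\{0,1,\ldots\}$, is a product of grid intervals of levels $k_1,\ldots,k_d$. Shapes are ordered coordinatewise, $|k|=\sum_jk_j$, and $\mathbf 1=(1,\ldots,1)$.

Fix a grid, a number $0<\theta<d-1$ and an integrable $u\ge0$. Let $A_ku(x)$ be the average of $u$ on the cell of shape $k$ containing $x$. Let $\underline A_ku(x)$ be the smallest average of $u$ on a subcell of shape $k+5\cdot\mathbf 1$ of that cell. Put
$$C_k(y)=\prod_{j=1}^d[y_j-2^{-k_j-3},y_j],\qquad G_k=\Big\{y:\int_{C_k(y)}u\,d\lambda\le|k|^\theta2^{-|k|}\Big\},$$
$$D_k=\big(A_k[u\mathbf 1_{G_k}]-6\underline A_ku\big)_+ .$$

**Proposition 2.1** *Let $0<s<1$. At $\lambda$-almost every point where $u$ vanishes,*

*(i) $\sum_{|k|=N}(A_ku)^s=o(N^{d-1})$;*

*(ii) $\sum_{|k|=N}D_k=o(N^{d-1})$;*

*(iii) $\sum_{k\ne0}|k|^{-2(d-1)}(D_k-1)_+^2<\infty$.*

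The proof is in Section 4. Apply (i) to $(u-b)_+$ for integers $b$, with rational $s$ close to 1, and use $\sum a_i\le(\sum a_i^s)^{1/s}$. This gives, for any integrable $u\geq0$ and $\lambda$-almost all $x$,
$$\sum_{|k|=N}A_ku(x)=O(N^{d-1+\varepsilon})\quad\text{for every }\varepsilon>0.\tag{1}$$

**Shells.** Smooth increasing changes of the coordinates preserve the LNN, so we may assume that $X\in(0,1/4)^d$. We fix $x$ outside a $\mu$-null set, which is enlarged countably many times below. In this section $c$ and $C$ are positive constants depending only on $f,p,x$. Constants implied by $\lesssim$ may also depend on the functions under study, but not on $N$ or $k$.

We give the constructions in the positive quadrant of $x$. The other quadrants are treated by reflection. Let
$$R_k=x+\prod_j(0,2^{-k_j-2}],\qquad S_k=x+\prod_j(2^{-k_j-3},2^{-k_j-2}].$$
The shells $S_k$ are disjoint and carry all the mass of the quadrant. For each $k$, choose a grid in which $R_k$ lies in the cell of shape $k$ containing $x$. The quantities $A_ku$, $\underline A_ku$ and $D_k$ are evaluated at $x$ in that grid. There are only $2^d$ grids, so Proposition 2.1 and (1) remain valid.

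The strong density theorem [11, 15] says that, for a measurable set $E$ and almost every $x\in E$, one has $\lambda(E\cap R)/\lambda(R)\to1$ as the diameter of an axis-parallel rectangle $R\ni x$ tends to zero. Applied to the sets $\{f>1/j\}$, it gives a $k_0$ such that
$$\mu(S_k)\ge c2^{-|k|}\quad\text{whenever }\min_jk_j\ge k_0.\tag{2}$$
Let $k^+=k+\mathbf 1$ and $k^*=k^+\vee k_0\mathbf 1$. If $y\in S_k$, then $R(x,y)$ contains $C_k(y)$, $S_{k^+}$ and $S_{k^*}$. In particular,
$$\mu(R(x,y))\ge\mu(S_{k^*})\ge c2^{-|k|}\ge c\lambda(R(x,y)).\tag{3}$$

**Arrival times.** Let observation $i$ arrive at the $i$-th point $T_i$ of an independent Poisson process of unit rate, and colour it red or blue by a fair coin. The observations then form a marked Poisson process. We consider the periods $[t,2t]$ with $t=2^N$. A sequence is *negligible* if it is $O(N^{-J})$ for every $J$.

Given $p>1$, fix $\eta\in(0,1/8]$ and $\theta$ such that
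$$2\eta+(d-1+\eta)/p<\theta<d-1.\tag{4}$$
Set $a_k=2^{N-|k|}$, $\kappa=\lceil\log^2N\rceil$, and
$$B_N=\{y:t\mu(R(x,y))\le N^\eta\},\qquad\Gamma_N=\bigcup_{|k|>N+\kappa}S_k.$$
By (3), $a_k\lesssim N^\eta$ whenever $S_k$ meets $B_N$. For $0\le g\in L_1(\mu)$ we have $t\int_{S_k}g\,d\mu\le a_kA_k(gf)$. Hence (1) yields
$$t\int_{B_N}g\,d\mu\lesssim N^{d-1+2\eta}.\tag{5}$$
It also shows that $t\int_{\Gamma_N}g\,d\mu$ is negligible, and so is
$$t\int_{B_N^c}e^{-t\mu(R(x,y))}g(y)\,\mu(dy)\le e^{-N^\eta/2}\sum_ka_ke^{-ca_k}A_k(gf).$$

Call an observation *stray* if it arrives by time $2t$ and either lies in $\Gamma_N$, or lies outside $B_N$ and is a LNN at some time in $[t,2t]$. The Mecke formula [12, Theorem 4.1] states that, for a Poisson process $\Pi$ with intensity $\nu$ and $F\geq0$, $\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbb EF(z,\Pi\cup\{z\})\,\nu(dz)$. With the last two estimates, it gives
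$$\mathbb E\sum_{i\text{ stray}}U_i\quad\text{is negligible whenever }U\geq0,\ \mathbb EU<\infty.\tag{6}$$
Taking $U=1$ shows that, almost surely, there are no stray observations for large $N$.

We shall also use Rosenthal's inequality [14] for independent nonnegative variables,
$$\mathbb E\Big(\sum\zeta_i\Big)^p\le C_p\Big(\mathbb E\sum\zeta_i\Big)^p+C_p\,\mathbb E\sum\zeta_i^p.\tag{7}$$
By approximation it holds for sums over a Poisson process as well.

**Lemma 2.1** *There are $c_0>0$ and functionals $L_N^-$ of the process with the following properties.*

*(a) If $\Gamma_N$ is empty at time $2t$, at least $L_N^-$ observations arrive in $(t/2,t]$ and are LNN from their arrival until time $2t$.*

*(b) $\mathbb P(L_N^-<2c_0N^{d-1})$ is negligible.*

*(c) Inserting an observation outside $\Gamma_N$ lowers $L_N^-$ by at most $(\kappa+1)^d$.*

**Proof of Lemma 2.1** Apply Proposition 2.1(i) to $(f-b)_+$, where $b>f(x)$ is an integer. All but $o(N^{d-1})$ of the shapes with $|k|=N$ then satisfy both $\min_j k_j\ge k_0$ and $t\mu(R_k)\le b+1$.

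For each such shape, consider the event that $R_k\setminus\Gamma_N$ contains exactly one observation at time $2t$, and that this observation lies in $S_k$ and arrived in $(t/2,t]$. Let $L_N^-$ count the events that occur. Property (a) is immediate. Property (c) holds because a point outside $\Gamma_N$ belongs to at most $(\kappa+1)^d$ of these rectangles.

By (2), each event has probability at least $c$. If $|k|=|k'|=N$ and $\|k-k'\|_\infty>\kappa$, then $R_k\cap R_{k'}\subset\Gamma_N$. The events therefore split into $(\kappa+1)^d$ classes of independent events. Hoeffding's inequality in each class gives
$$\mathbb P(L_N^-<\mathbb EL_N^-/2)\le(\kappa+1)^d\exp\big(-cN^{d-1}/(\kappa+1)^{2d}\big).$$
This proves (b). ∎

Let $V_N$ be the set of $y\in B_N$ such that $R(x,y)$ contains no red observation at time $t$.

**Lemma 2.2** *Let $0\le g\in L_p(\mu)$ and $W_N=N^{1-d}\,t\int_{V_N}g\,d\mu$. For $\mu$-almost all $x$,*
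$$\limsup_NW_N\le Cg(x)\ \text{ almost surely},\qquad\limsup_N(\mathbb EW_N^p)^{1/p}\le Cg(x).$$

**Proof of Lemma 2.2** Take a rational $b>g(x)f(x)$. Write $u=(gf-b)_+=\tilde gf$ with $0\le\tilde g\le g$, and let $u'=\tilde g^pf$. Both $u$ and $u'$ are integrable and vanish at $x$.

Let $\xi_k$ indicate that $S_{k^+}\cup S_{k^*}$ has no red observation at time $t$. The contribution of the quadrant to $N^{d-1}W_N$ is at most
$$\sum_{k:\,S_k\cap B_N\ne\emptyset}\xi_k\Big(ba_k+t\int_{S_k\cap B_N}u\,d\lambda\Big).\tag{8}$$
By (1), the terms with $a_k<N^{-\eta}$ total $O(N^{d-1-\eta/2})$. We omit them from now on. The remaining shapes satisfy $|k|=N+O(\log N)$.

If $y\in S_k\cap B_N$, then $\mu(C_k(y))\le N^{2\eta}2^{-|k|}$. By Hölder's inequality and (1),
$$\int_{C_k(y)}u\,d\lambda\le\mu(C_k(y))^{1-1/p}(2^{-|k|}A_ku')^{1/p}\lesssim N^{2\eta+(d-1+\eta)/p}2^{-|k|}.$$
So (4) gives $S_k\cap B_N\subset G_k$ for large $N$. Moreover, $S_{k^+}$ contains a cell of shape $k+5\cdot\mathbf 1$ up to a null set, whence
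$$a_k\underline A_ku\le Ct\int_{S_{k^+}}u\,d\lambda\le C(t\mu(S_{k^+}))^{1-1/p}(a_kA_ku')^{1/p}.$$
The coefficient of $\xi_k$ in (8) is thus at most $\omega_k+\omega_k'$, where
$$\omega_k=ba_k+a_k\min(D_k,1)+C(t\mu(S_{k^+}))^{1-1/p}(a_kA_ku')^{1/p},\qquad\omega_k'=a_k(D_k-1)_+.$$
Since $t\mu(S_{k^+})\le N^\eta$, we have $\omega_k\lesssim N^\theta$. By (3),
$$\mathbb E\xi_k\le\exp(-t\mu(S_{k^+})/4-ca_k).$$
Parts (i) and (ii) of Proposition 2.1 now give
$$\sum_k(\omega_k+\omega_k')\mathbb E\xi_k\le C\sum_ke^{-ca_k}\big(ba_k+a_kD_k+(a_kA_ku')^{1/p}\big)\le(Cb+o(1))N^{d-1}.\tag{9}$$

Each set $S_{k^+}\cup S_{k^*}$ meets a bounded number of the others. Hence the $\xi_k$ split into a bounded number of classes of independent variables. By Bernstein's inequality in each class, $\sum_k\omega_k(\xi_k-\mathbb E\xi_k)$ exceeds $\varepsilon N^{d-1}$ with negligible probability. For the other weights, Proposition 2.1(iii) gives
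$$\sum_{N\text{ large}}\frac{\operatorname{Var}(\sum_k\omega_k'\xi_k)}{N^{2(d-1)}}\lesssim\sum_{k\neq0}\frac{(D_k-1)_+^2}{|k|^{2(d-1)}}\sum_Na_k^2e^{-ca_k}<\infty.$$
Together with (9), these bounds imply $\limsup W_N\le Cb$ almost surely.

Finally, $\sum_k\omega_k^p\,\mathbb E\xi_k\lesssim N^{\theta(p-1)+d-1}=o(N^{p(d-1)})$. Also $\sum_k(\omega_k')^p\,\mathbb E\xi_k=o(N^{p(d-1)})$, because $\sum_{|k|=i}D_k^p\le(\sum_{|k|=i}D_k)^p$. Applying (7) in each class gives $\limsup(\mathbb EW_N^p)^{1/p}\le Cb$. Let $b\downarrow g(x)f(x)$. ∎

**Proof of Theorems 2.1 and 2.2** Let $\Sigma_N$ be the sum of the $U_i$ over blue observations in $V_N$ that arrive by time $2t$. Define $\Sigma_N'$ by exchanging the colours. Every non-stray observation that is a LNN during $[t,2t]$ is counted in one of these sums. Given the red process, $\Sigma_N$ is a Poisson sum with mean $N^{d-1}W_N$.

*Almost sure bounds.* Take $p=d/(d-1)$ and $b_N=N^{d-9/8}$. We split the terms by size, in the manner of Erdős [8].

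By the exponential Markov inequality with parameter $1/b_N$, the terms not exceeding $b_N$ total at most $2N^{d-1}W_N+2b_N\log N$, except with probability $N^{-2}$.

By (5), the number of terms above $b_N$ is dominated by a Poisson variable with mean
$$O(b_N^{-p}N^{d-1+2\eta})=O(N^{-1/2}).$$
Almost surely, there are thus at most two such terms for large $N$.

By (3), the expected number of terms above $\varepsilon N^{d-1}$ is at most
$$t\int e^{-ct\lambda(R(x,y))}\,\mathbb P(U>\varepsilon N^{d-1}\mid X=y)\,\mu(dy).\tag{10}$$
Fix rational $c,\varepsilon>0$ and integrate (10) over $x\in(0,1/4)^d$, using shells around $y$. The result is $O(N^{d-1}\mathbb P(U>\varepsilon N^{d-1}))$, which is summable because $\mathbb EU^{d/(d-1)}<\infty$. For almost all $x$, (10) is therefore summable for all such $c$ and $\varepsilon$, and the largest term is almost surely $o(N^{d-1})$.

By Lemma 2.2, we conclude that
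$$\limsup_NN^{1-d}(\Sigma_N+\Sigma_N')\le Cg(x)\quad\text{almost surely}.$$
For large $N$ there are no stray observations, and Lemma 2.1 supplies at least $c_0N^{d-1}$ LNN throughout $[t,2t]$. This proves Theorem 2.2(ii). Taking $U=1$ and using $T_n/n\to1$ proves Theorem 2.1.

*Moment bound.* Let $p>1$. Let $\mathcal E_N$ be the event that $\Gamma_N$ is occupied at time $2t$ or $L_N^-<c_0N^{d-1}$. With empty maxima equal to zero,
$$\max_{n:\,T_n\in[t,2t]}\overline U_n(x)\le\max_{i\text{ stray}}U_i+\frac{\Sigma_N+\Sigma_N'}{c_0N^{d-1}}+\mathbf 1_{\mathcal E_N}\max_{T_i\le2t,\ X_i\in B_N\setminus\Gamma_N}U_i.\tag{11}$$
The first term on the right has a negligible $p$-th moment by (6). So does the third, by the Mecke formula and (5). Indeed, by Lemma 2.1 the probability of $\mathcal E_N$ stays negligible, uniformly, after a point outside $\Gamma_N$ is inserted. For the second term, (5) and (7) give
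$$\mathbb E\Sigma_N^p\le CN^{p(d-1)}\mathbb EW_N^p+O(N^{d-1+2\eta}),$$
and $d-1+2\eta<p(d-1)$ by (4). The $L_p$-norm of the left side of (11) is therefore at most $Cg(x)+o(1)$.

If $2^N\le n<2^{N+1}$, the event $[2^{N-1}\le T_n\le2^{N+2}]$ is independent of the data and its probability tends to one. Applying the preceding bound to three consecutive periods proves Theorem 2.2(i). ∎

## 3 Regression estimation with the LNN

### 3.1 Consistency

We can now state the main result.

**Theorem 3.1 (Pointwise strong and $L_p$-consistency)** *Let $X$ have any density on $\mathbb R^d$, $d\ge2$.*

*(i) If $\mathbb E|Y|^{d/(d-1)}<\infty$, then for $\mu$-almost all $x$,*
$$r_n(x)\to r(x)\quad\text{almost surely}.$$

*(ii) If $p>1$ and $\mathbb E|Y|^p<\infty$, then for $\mu$-almost all $x$,*
$$\mathbb E|r_n(x)-r(x)|^p\to0.$$

For bounded $Y$, either part implies Theorem 3.1 of [2], with its continuity hypothesis removed. The density assumption cannot simply be dropped, as the example in [2] of a law on the diagonal shows. We do not settle whether (ii) holds for $p=1$.

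**Corollary 3.1 (Global strong consistency)** *If $X$ has a density and $Y$ is bounded, then $\int|r_n-r|^p\,d\mu\to0$ almost surely for all $p\ge1$. If $Y\in\{0,1\}$, the conditional error probability of the LNN majority vote, given the data, converges almost surely to the Bayes risk.*

The first assertion follows from Theorem 3.1(i) by Fubini's theorem and bounded convergence. The second follows because the excess risk is at most $2\int|r_n-r|\,d\mu$ [7, Theorem 2.2].

**Proof of Theorem 3.1** For an integer $\gamma\geq1$, put $Y^\gamma=Y\mathbf 1_{[|Y|\le\gamma]}$ and $r^\gamma(x)=\mathbb E[Y^\gamma\mid X=x]$. Let $Z_n$ be the average of $Y_i^\gamma-r^\gamma(X_i)$ over $\mathcal L_n(x)$. We first show that $Z_n\to0$ almost surely.

The LNN set changes only when the arriving observation is itself a LNN. Indeed, a point that blocks the new observation also blocks everything that the new observation blocks. By (5), (6) and Lemma 2.1, the following hold almost surely for large $N$: at most $N^d$ observations fall in $B_N$ by time $2t$, no observation is stray, and there are at least $c_0N^{d-1}$ LNN throughout $[t,2t]$. In particular, at most $N^d+1$ different LNN sets occur in this period.

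Conditionally on all the $X_i$ and $T_i$, Hoeffding's inequality then bounds the probability that $|Z_n|>\varepsilon$ for some $n$ with $T_n\in[t,2t]$ by
$$2(N^d+1)\exp\big(-c_0\varepsilon^2N^{d-1}/(2\gamma^2)\big).$$
This is summable. So $Z_n\to0$ almost surely and, being bounded, in every $L_p$.

For rational $b$, let $U=|r^\gamma(X)-b|$ and $U'=|Y|\mathbf 1_{[|Y|>\gamma]}$. Then
$$|r_n(x)-r(x)|\le|Z_n|+\overline U_n(x)+\overline{U'}_n(x)+|r^\gamma(x)-b|+\mathbb E[U'\mid X=x].$$
Apply Theorem 2.2 for all $b$ and $\gamma$, outside a single null set. The almost sure upper limit in case (i), and the upper limit of the $L_p$-norm in case (ii), are at most
$$(1+C(x))\big(|r^\gamma(x)-b|+\mathbb E[|Y|\mathbf 1_{[|Y|>\gamma]}\mid X=x]\big).$$
Let $b\to r^\gamma(x)$ and then $\gamma\to\infty$. ∎

### 3.2 Necessity of the moment condition

No choice of density allows a weaker moment assumption in Theorem 3.1(i), even when $r$ is constant.

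**Theorem 3.2** *Let $X$ have any density, and let $Y$ be independent of $X$ with $\mathbb E|Y|^{d/(d-1)}=\infty$. Then, for $\mu$-almost all $x$,*
$$\limsup_n|r_n(x)|=\infty\quad\text{almost surely}.$$

**Proof of Theorem 3.2** Condition on all the $X_i$ and $T_i$, and let $Y'$ be an independent copy of $Y$. For all real $a$ and $z>0$, we have $\mathbb P(|Y+a|>z)\ge\frac12\mathbb P(|Y-Y'|>2z)$. Hence, if $X_n\in\mathcal L_n(x)$ and $b>0$,
$$\mathbb P(|r_n(x)|>b\mid Y_1,\ldots,Y_{n-1})\ge\tfrac12\mathbb P(|Y-Y'|>2bL_n(x)).$$
By Lemma 2.1 and Theorem 2.1, for large $N$ at least $c_0N^{d-1}$ such indices $n$ have $T_n\in(2^{N-1},2^N]$, and each has $L_n(x)\le CN^{d-1}$. Since $\mathbb E|Y-Y'|^{d/(d-1)}=\infty$,
$$\sum_NN^{d-1}\,\mathbb P(|Y-Y'|>2bCN^{d-1})=\infty.$$
By Lévy's conditional Borel–Cantelli lemma, $|r_n(x)|>b$ infinitely often, almost surely. This holds for every integer $b$. ∎

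Thus, for an integrable response independent of $X$, strong pointwise consistency is equivalent to $\mathbb E|Y|^{d/(d-1)}<\infty$. In the plane, a response with infinite variance and a finite moment of order $p\in(1,2)$ gives an estimate that converges in $L_p$ and diverges almost surely.

## 4 Technical lemmas

This section proves Proposition 2.1. Integrals and norms refer to $\lambda$, and implied constants depend only on $d$ and $\theta$ unless stated otherwise. The general plan is classical: a Calderón–Zygmund stopping time [3] is combined with $L_1$ and $L_2$ bounds off an exceptional set, as in Christ's work on rough operators [5].

Write $A_k=A^1_{k_1}\cdots A^d_{k_d}$, where $A^j_i$ averages in coordinate $j$ at level $i$, and put $\Delta^j_i=A^j_i-A^j_{i-1}$. The unit vectors are $e_1,\ldots,e_d$. A *chain* is a totally ordered set of shapes. It contains at most one shape with a given value of $|k|$.

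**Lemma 4.1** *(a) For a chain $\Lambda$, an integrable $v\ge0$ and $0<a\le H$,*
$$\Big\|\sup_{k\in\Lambda}(\min(A_kv,H)-a)_+\Big\|_1\le\|v\|_1\log(H/a).$$

*(b) Let $k^0\le\cdots\le k^n$ with $|k^{i+1}-k^i|\le5d$, and let $v_0,\ldots,v_n\ge0$ be integrable. For $h>0$,*
$$\sum_{i<n}\int(A_{k^{i+1}}v_i-A_{k^i}v_i)^2\mathbf 1_{[A_{k^i}v_i\le h]}\lesssim h\Big(\|v_0\|_1+\sum_{i<n}\|(v_{i+1}-v_i)_+\|_1\Big).$$

**Proof of Lemma 4.1** For (a), integrate Doob's inequality $\lambda\{\sup_\Lambda A_kv>z\}\le\|v\|_1/z$ over $a<z<H$.

For (b), let $\Phi(z)=hz/(h+z)$, $\alpha=A_{k^i}v_i$ and $\beta=A_{k^{i+1}}v_i\le2^{5d}\alpha$. Then
$$\Phi(\beta)=\Phi(\alpha)+\Phi'(\alpha)(\beta-\alpha)-\frac{h^2(\beta-\alpha)^2}{(h+\alpha)^2(h+\beta)}.$$
The linear term has integral zero, and the fraction is $\gtrsim(\beta-\alpha)^2/h$ where $\alpha\le h$. As $\Phi$ is increasing and 1-Lipschitz,
$$\int\Phi(A_{k^{i+1}}v_{i+1})\le\int\Phi(\beta)+\|(v_{i+1}-v_i)_+\|_1.$$
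Sum over $i$ and use $0\le\Phi(z)\le z$. ∎

In Lemmas 4.2–4.5 we fix an integrable $u\geq0$ and powers of two $1\le m\le M$. Set
$$K=\mathbb N^d\cap\big([0,M/m)\times[0,M)^{d-1}\big),\qquad H=M^{d-1}m^{-1/2},\qquad I=M^{d-1}\|u\|_1.$$
A *line* in direction $\sigma$ is a nonempty set $K\cap(k+\mathbb Z\sigma)$. There are $M^{d-1}/m$ lines in each direction $e_j$, $j\ge2$.

For a family $\varphi=(\varphi_k)_{k\in K}$ of nonnegative functions, let
$$\mathcal M\varphi=\max_N\sum_{k\in K,\ |k|=N}\varphi_k.$$
We call the family *controlled* if $\mathcal M\varphi\le P+Q$ for nonnegative functions satisfying
$$\|P\|_1\lesssim m^{-1/20}I,\qquad\|Q\|_2^2\lesssim HI.$$
A sum of boundedly many controlled families is controlled.

The next lemma is a criterion for this property. An *$\ell$-segment in direction $j$* is the part of a line in direction $e_j$ on which $\lfloor k_j/\ell\rfloor$ takes a given value.

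**Lemma 4.2** *For $k\in K$ and finitely many powers of two $\ell$, let $\chi_{k,\ell}\ge0$ be measurable functions with $\sum_\ell\chi_{k,\ell}\le1$. Assume the following.*

*(a) For every $y$ and $j\ge2$, there are $O(M^{d-1}/m)$ pairs $(\ell,\Sigma)$ such that $\Sigma$ is an $\ell$-segment in direction $j$ and $\max_{k\in\Sigma}\chi_{k,\ell}(y)>0$.*

*(b) With $\chi_k^v=\sum_{\ell>\|v\|_\infty}\chi_{k,\ell}$,*
$$\sum_{v\in\mathbb N^d,\ v_1=0}\Big(\sum_{k\in K,\ k\ge v}\|A_{k-v}[u\chi_k^v]\|_2^2\Big)^{1/2}\lesssim(HI)^{1/2}.$$

*Then the family $A_k[u\sum_\ell\chi_{k,\ell}]$ is controlled.*

**Proof of Lemma 4.2** For a given $\ell$ and $J\subset\{2,\ldots,d\}$, let $k^J$ be obtained by rounding the coordinates in $J$ down to multiples of $\ell$. Then
$$A_k=A^1_{k_1}\prod_{j\ge2}\big(A^j_{k_j}-A^j_{\ell\lfloor k_j/\ell\rfloor}\big)-\sum_{J\ne\emptyset}(-1)^{|J|}A_{k^J}.$$
Apply this to $u\chi_{k,\ell}$ and sum over $\ell$ and over $|k|=N$.

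Fix $J\ne\emptyset$ and $j\in J$. On an $\ell$-segment $\Sigma$ in direction $j$, the shape $k^J$ has a constant value $k^J(\Sigma)$, and at most one $k\in\Sigma$ has $|k|=N$. The contribution of $J$ is thus bounded in absolute value by
$$\sum_{\ell,\Sigma}A_{k^J(\Sigma)}\big[u\max_{k\in\Sigma}\chi_{k,\ell}\big].$$
This function does not depend on $N$, and its integral is $O(I/m)$ by (a).

Next expand the product into the orthogonal projections $\Pi_{k-v}=A^1_{k_1}\prod_{j\ge2}\Delta^j_{k_j-v_j}$, where $v_1=0$ and $0\le v_j<k_j-\ell\lfloor k_j/\ell\rfloor$. Its contribution has the form
$$\sum_v\sum_{|k|=N}\Pi_{k-v}[u\tilde\chi_k^v],\qquad0\le\tilde\chi_k^v\le\chi_k^v.$$
For fixed $v$ and $N$ the terms are orthogonal, because their indices $(k_2,\ldots,k_d)$ differ. Each has norm at most $\|A_{k-v}[u\chi_k^v]\|_2$. For each $v$, bound the maximum over $N$ by the square root of the sum of squares. Assumption (b) gives the required $L_2$ bound. ∎

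Now define
$$\Omega(y)=\{k\in K:A_qu(y)\le H\text{ for all }q\le k\}.$$
This set is closed downwards. The condition $k\in\Omega(y)$ depends only on the cell of shape $k$ containing $y$, so
$$A_k[u\mathbf 1_{[k\in\Omega]}]\le H.\tag{12}$$
Doob's inequality on the lines in direction $e_2$ gives
$$\lambda\{y:\Omega(y)\ne K\}\le m^{-1/2}\|u\|_1.\tag{13}$$
For $k\in\Omega(y)$, let $\rho(k)=\rho(k,y)$ be the largest $i$ such that $k+ie_j\in\Omega(y)$ for some $j$. The next two lemmas treat large and small values of $\rho$ respectively.

**Lemma 4.3** *Let $w\ge8$ be a power of two, $0<a\le H$, and $\psi_k^w=A_k[u\mathbf 1_{[k\in\Omega,\ \rho(k)\ge w^2]}]$. Then*
$$\big\|\mathcal M\big((\psi_k^w-3\underline A_ku-a)_+\big)\big\|_1\lesssim w^{-1/2}\log^2(Hw/a)\,I.$$

**Proof of Lemma 4.3** For $k\in\Omega(y)$, let $\delta(k)$ be the largest $i$ with $k+i\mathbf 1\in\Omega(y)$. We split the mass according to $\delta$.

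*The part with $\delta(k)<2w$.* For each $y$, at most $2dwM^{d-1}$ shapes have $\delta<2w$. If also $\rho(k)\ge w^2$, some coordinate line through $k$ contains at least $w^2$ of them. For a coordinate line $\Lambda$, let $F_\Lambda$ be the set of $y$ for which $\Lambda$ contains that many. Then $\sum_\Lambda\|u\mathbf 1_{F_\Lambda}\|_1\lesssim I/w$. By (12), this part of $\psi^w_k$ is at most
$$\sum_{\Lambda\ni k}\min(A_k[u\mathbf 1_{F_\Lambda}],H).$$
After subtraction of $a/2$, Lemma 4.1(a) bounds its contribution by $O(w^{-1}\log(2dH/a)\,I)$.

*The part with $\delta(k)\ge2w$.* For each power of two $b\ge w$, tile $\mathbb N^d$ by cubes $W=z+[0,b)^d$, and set
$$F_W=\{y:z+2b\mathbf 1\in\Omega(y),\ z+5b\mathbf 1\notin\Omega(y)\},\qquad u_W=A_{z+2b\mathbf 1}[u\mathbf 1_{F_W}]\le H.$$
For $k\in W$,
$$2b\le\delta(k)<4b\ \Longrightarrow\ y\in F_W\ \Longrightarrow\ b\le\delta(k)<5b.$$
Hence this part of $\psi_k^w$ is at most $\sum_{W\ni k}A_ku_W$, and $\sum_{W\ni k}\mathbf 1_{F_W}\le3$, where the sums run over all sides $b$. A given $y$ belongs to $F_W$ for at most three cubes in each diagonal row of cubes of side $b$. Therefore
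$$\sum_{W\text{ of side }b}\|u_W\|_1\lesssim b^{1-d}I.\tag{14}$$

Compare $A_ku_W$ with the average of $u_W$ on the subcell that attains $\underline A_ku$. These subcell averages sum, over $W\ni k$, to at most $3\underline A_ku$. Each difference is at most
$$2^{5d}A_k\big|A_{k+5\cdot\mathbf 1}u_W-A_ku_W\big|\le2^{5d}\sum_{j=1}^d\sum_{i=k_j+1}^{k_j+5}A_k|\Delta^j_iu_W|.\tag{15}$$
Let $a'=c_da/b$ with $c_d>0$ small, and put $\zeta_{j,i}=|\Delta_i^ju_W|\mathbf 1_{[A^j_{i-1}u_W>a']}$. Since $|\Delta^j_iu_W|\le A^j_{i-1}u_W\le H$,
$$A_k|\Delta_i^ju_W|\le2a'+(A_k\zeta_{j,i}-a')_+.$$
If $c_d$ is small enough, the constants $2a'$ contribute at most $a/2$ to the sum of (15) over $W\ni k$.

Use $|\Delta|\le b^{-1/2}\alpha+b^{1/2}\Delta^2/\alpha$ with $\Delta=\Delta^j_iu_W$ and $\alpha=A^j_{i-1}u_W$. Apply Lemma 4.1(b), with all $v_i=u_W$, on each dyadic range of $\alpha\in(a',H]$. This gives
$$\sum_{z_j<i\le z_j+2b}\|\zeta_{j,i}\|_1\lesssim b^{1/2}\log(H/a')\|u_W\|_1.$$
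The shapes $k\in W$ for which a given pair $(j,i)$ occurs in (15) lie on at most $5b^{d-2}$ lines in a coordinate direction other than $j$. By Lemma 4.1(a), the cube $W$ contributes $O(b^{d-3/2}\log^2(H/a')\|u_W\|_1)$. Sum over $W$ using (14), and then over $b\ge w$. ∎

**Lemma 4.4** *Let $M$ be sufficiently large, $m\le\log^2M$, and let $w\le(\log M)^{1/4}$ be a positive integer. Then the family $A_k[u\mathbf 1_{G_k}\mathbf 1_{[k\in\Omega,\ \rho(k)<w^2]}]$ is controlled.*

**Proof of Lemma 4.4** Let $Z(y)$ be the set of $k\in\Omega(y)$ for which some $q\le k$ satisfies $y\in G_q$ and $\rho(q)<w^2$. For such $k$ and $q$, we have $\|k-q\|_\infty<w^2$ and $\rho(k)<w^2$. In particular, $|Z(y)|\le w^2M^{d-1}$. The set $Z(y)$ is *order-convex*: it contains every shape lying between two of its elements. It suffices to control
$$\varphi_k=A_k[u\mathbf 1_{[k\in Z]}]\le H.$$

*Step 1: a bound on the sum of squares.* In any cell of shape $k$, choose subcells $S,S'$ of shape $k+5\cdot\mathbf 1$, with $S'=S+(2^{-k_j-5})_j$. If some $y\in S'$ has $k\in Z(y)$, then $S\subset C_k(y)\subset C_q(y)$ for a shape $q$ as above. So on at least one of these two subcells, the average of $u\mathbf 1_{[k\in Z]}$ is at most
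$$\alpha=2^{5d+dw^2}(dM)^\theta=M^{\theta+o(1)}.$$
Where $\varphi_k\ge2\alpha$, it follows that
$$\varphi_k^2\lesssim A_k\big[(A_{k+5\cdot\mathbf 1}[u\mathbf 1_{[k\in Z]}]-\varphi_k)^2\big].$$
Cover $K$ by $O(M^{d-1})$ chains with step $5\cdot\mathbf 1$, and apply Lemma 4.1(b) with $v_i=u\mathbf 1_{[k^i\in Z]}$. By order-convexity each chain enters $Z(y)$ at most once, so the bound for each chain is $O(h\|u\|_1)$. The terms with $\varphi_k<2\alpha$ contribute at most $2\alpha w^2I$. Thus, for $h\ge\alpha w^2$,
$$\sum_k\int\varphi_k^2\mathbf 1_{[\varphi_k\le h]}\lesssim hI.\tag{16}$$
Summing over dyadic ranges, we get, for $\alpha w^2\le h\le H$,
$$\sum_k\lambda\{\varphi_k>h\}\lesssim I/h,\qquad\sum_k\int\varphi_k\mathbf 1_{[\varphi_k>h]}\lesssim I\log(2H/h).\tag{17}$$
All thresholds used below are at least $M^{d-1}/(\log M)^{O(1)}$. Since $\theta<d-1$, they exceed $\alpha w^2$ for large $M$.

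*Step 2: removal of long runs.* Put $e=(1,m,\ldots,m)$ and $z_0=2m$. For powers of two $z\ge z_0$, put $h_z=Hz^{-4d}$. We *discard* $k\in Z(y)$ if $\varphi_k(y)>h_{z_0}$, or if $k$ belongs to a run
$$\{q,q+\sigma,\ldots,q+z\sigma\}\subset Z(y)\quad\text{with }\varphi_q(y)>h_z,\tag{18}$$
for some $z\ge z_0$ and $\sigma\in\{e,e_2,\ldots,e_d\}$. Such a run has $z<w^2$.

The first rule removes at most $2(\min(A_ku,H)-h_{z_0}/2)_+$ from $\varphi_k$. By Lemma 4.1(a) in direction $e_2$, its contribution to $\mathcal M\varphi$ has integral $O(m^{-1}\log(2m)\,I)$.

For the second rule, fix $z$ and $\sigma$, and put $a=h_z/z^2$. For a line $\Lambda$ in direction $\sigma$, let $F_\Lambda$ be the set of $y$ having a run (18) on $\Lambda$. Along such a run, either every value $\varphi_{q+i\sigma}(y)$ exceeds $a$, or one of them does not. For $1\le i\le z$,
$$\int u\,\mathbf 1_{[q+i\sigma\in Z,\ \varphi_{q+i\sigma}\le a,\ \varphi_q>h_z]}\le a\,\lambda\{\varphi_q>h_z\},$$
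because the last two conditions depend only on the cell of shape $q+i\sigma$. Hence, by (17),
$$\sum_\Lambda\int_{F_\Lambda}u\le\frac1z\sum_k\int\varphi_k\mathbf 1_{[\varphi_k>a]}+za\sum_q\lambda\{\varphi_q>h_z\}\lesssim\frac{\log z}{z}I.$$
For $k\in\Lambda$, the part of $\varphi_k$ removed by these runs is at most $\min(A_k[u\mathbf 1_{F_\Lambda}],H)$, and it vanishes outside $\bigcup_{q\in\Lambda}\{\varphi_q>h_z\}$. By Lemma 4.1(a), its contribution to $\mathcal M\varphi$ has integral at most
$$a\sum_q\lambda\{\varphi_q>h_z\}+\log(H/a)\sum_\Lambda\int_{F_\Lambda}u\lesssim\frac{\log^2z}{z}I.$$
The sum over $\sigma$ and $z\ge2m$ is $O(m^{-1/2}I)$. So the discarded part is controlled.

*Step 3: choice of the segments.* For $k\in K$, let $n(k)$ be the number of points of $Z(y)$ on the line through $k$ in direction $e$. These points are consecutive. By order-convexity, for every integer $s\geq1$,
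$$k-se\le k'\le k+se\quad\Longrightarrow\quad|n(k)-n(k')|\le2s.\tag{19}$$
Let $s(k)$ be the largest power of two not exceeding $\max(1,n(k)/4)$. Let $\chi_{k,\ell}(y)$ indicate that $k\in Z(y)$, $k$ is not discarded, and $\ell=ms(k)$. We check condition (a) of Lemma 4.2.

For each power of two $s\le M/m$, tile $K$ by boxes with sides $s,ms,\ldots,ms$. Mark a box of scale $s$ if it contains some $k\in Z(y)$ with $s(k)=s$. By (19), a line in direction $e$ that meets such a box has at most $10s$ points of $Z(y)$, and at least $2s$ if $s\ge2$. Each line therefore meets marked boxes of at most four scales.

If $k'$ and $k'+ie$ both lie in marked boxes of scale $s$, order-convexity puts $k'+i'e$ in $Z(y)$ for $s\le i'\le i-s$. This forces $i\le12s$, so each line has $O(s)$ points in marked boxes of scale $s$. There are at most $dM^{d-1}$ lines in direction $e$. Hence
$$\sum_s\ \sum_{W\text{ marked, of scale }s}|W|/s\lesssim M^{d-1}.$$
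A box of scale $s$ consists of $|W|/(ms)$ segments of length $ms$ in any direction $j\ge2$. Condition (a) follows.

*Step 4: condition (b).* There are at most $z_0^{2d-2}$ vectors $v$ with $v_1=0$ and $\|v\|_\infty<z_0m$. For each, the first discarding rule and (16) bound the inner sum in (b) by $O(h_{z_0}I)$.

For a power of two $z\ge z_0$, there are at most $z^{2d-2}$ such vectors with $zm\le\|v\|_\infty<2zm$. Fix one, and choose $j\geq2$ with $v_j\ge z$. If $\chi_k^v(y)>0$, then $s(k)>z$, so $n(k)>4z$. Thus $k+ze\in Z(y)$ or $k-ze\in Z(y)$; in particular $z<w^2$.

In the first case $\varphi_k(y)\le h_z$, since $k$ is not discarded. In the second case, order-convexity puts the whole run from $q=k-ze_j$ to $k$ in $Z(y)$, and so $\varphi_q(y)\le h_z$. As $k-v\le q\le k$,
$$A_{k-v}[u\chi_k^v]\le A_{k-v}\big[\varphi_k\mathbf 1_{[\varphi_k\le h_z]}+\varphi_q\mathbf 1_{[\varphi_q\le h_z]}\big].$$
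By (16), the inner sum in (b) is $O(h_zI)$. Finally,
$$\sum_{z\geq z_0}z^{2d-2}(h_zI)^{1/2}\lesssim(HI)^{1/2}.$$
Lemma 4.2 now shows that the retained part is controlled. ∎

**Lemma 4.5** *For sufficiently large $M$ and all $m\le M$, the family $(D_k-1/M)_+\mathbf 1_{[k\in\Omega]}$ is controlled, and*
$$\sum_{k\in K}\int D_k^2\mathbf 1_{[k\in\Omega]}\lesssim HI.\tag{20}$$

**Proof of Lemma 4.5** We have
$$D_k^2\le(A_ku-\underline A_ku)^2\le2^{5d}A_k[(A_{k+5\cdot\mathbf 1}u-A_ku)^2].$$
Lemma 4.1(b), on $O(M^{d-1})$ chains with step $5\cdot\mathbf 1$, gives (20).

If $m>\log^2M$, apply Lemma 4.1(a) in direction $e_2$ with $a=1/M$. It gives an $L_1$ bound $O(m^{-1}I\log M)=O(m^{-1/2}I)$, which suffices.

Suppose that $m\le\log^2M$. Let $w_0$ and $w_1$ be the largest powers of two not exceeding $\log^6M$ and $(\log M)^{1/4}$ respectively. Set $\ell=w_0^2$, $a=H\ell^{-2d}$, and
$$\psi_k'=A_k[u\mathbf 1_{[k\in\Omega,\ w_1^2\le\rho(k)<\ell]}]\le\psi_k^{w_1}.$$
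Splitting according to $\rho$, we bound $(D_k-1/M)_+\mathbf 1_{[k\in\Omega]}$ by
$$A_k[u\mathbf 1_{G_k}\mathbf 1_{[k\in\Omega,\ \rho(k)<w_1^2]}]+(\psi_k^{w_0}-3\underline A_ku-1/M)_++(\psi_k^{w_1}-3\underline A_ku-a)_++\min(\psi_k',a).$$
The first family is controlled by Lemma 4.4. For the second and third, Lemma 4.3 gives the $L_1$ bounds $O(I/\log M)$ and $O(I(\log\log M)^2/(\log M)^{1/8})$. Both are $O(m^{-1/20}I)$.

For the fourth family, use Lemma 4.2 with the single length $\ell$ and
$$\chi_{k,\ell}=\mathbf 1_{[k\in\Omega,\ w_1^2\le\rho(k)<\ell]}\min(1,a/\psi_k').$$
On a coordinate line, the shapes with $\rho<\ell$ are among the last $\ell$ points of $\Omega(y)$. They meet at most two $\ell$-segments, which gives (a). The same observation gives $\sum_k\|\min(\psi_k',a)\|_2^2\le a\ell I$. The left side of (b) is therefore at most $\ell^{d-1}(a\ell I)^{1/2}\le(HI)^{1/2}$. ∎

**Proof of Proposition 2.1** By symmetry, it suffices to sum over shapes whose smallest coordinate is $k_1$. Fix a rational $\varepsilon\in(0,1)$ and an integer $i_0\ge1$, and let
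$$\iota(y)=\inf\{i\ge i_0:A_{i\mathbf 1}u(y)>\varepsilon\}.$$
By martingale convergence, almost every $x$ with $u(x)=0$ has $\iota(x)=\infty$ for some $i_0$. We work at such points.

To a shape $k\ne0$ assign the power of two $M$ with $M/2\le|k|<M$, and the largest power of two $m\le M$ with $k_1<M/m$. Define
$$u_{M,m}=u\mathbf 1_{[M/(2m)<\iota\le M]}.$$
For fixed $m$, each $y$ is counted for at most $\log_2(2m)$ values of $M$. Thus
$$\sum_{M,m}m^{-1/20}\|u_{M,m}\|_1<\infty.\tag{21}$$

The cell of shape $k$ containing $x$ lies in the cell of shape $k_1\mathbf 1$ containing $x$. On it, therefore, $\iota\ge k_1+1>M/(2m)$. Also, for $M\ge i_0$,
$$A_k[u\mathbf 1_{[\iota>M]}]=A_k[\mathbf 1_{[\iota>M]}A_{M\mathbf 1}u]\le\varepsilon.$$
Replacing $u$ by a smaller function enlarges $G_k$ and reduces $\underline A_ku$. Writing $D_k^{M,m}$ for the function $D_k$ built from $u_{M,m}$, we obtain
$$A_ku(x)\le\varepsilon+A_ku_{M,m}(x),\qquad D_k(x)\le\varepsilon+D_k^{M,m}(x).\tag{22}$$

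For (i), this gives
$$(A_ku)^s\le(2\varepsilon)^s+(A_ku_{M,m})^s\mathbf 1_{[A_ku_{M,m}>\varepsilon]}.$$
By Doob's inequality and $s<1$, the supremum of the last term along a chain has integral $O_{s,\varepsilon}(\|u_{M,m}\|_1)$. Sum these suprema over the $M^{d-1}/m$ lines in direction $e_2$ and divide by $M^{d-1}$. By (21), the resulting functions are summable over $M,m$ almost everywhere. Hence $\limsup_NN^{1-d}\sum_{|k|=N}(A_ku)^s\lesssim\varepsilon^s$.

For (ii), apply Lemma 4.5 to each $u_{M,m}$ with $M$ large, obtaining functions $P_{M,m}$ and $Q_{M,m}$. By (13), (21) and the Borel–Cantelli lemma, almost every $x$ has $\Omega(x)=K$ for all but finitely many pairs $(M,m)$. Again by (21),
$$\sum_{M,m}\Big(\frac{P_{M,m}}{M^{d-1}}+m^{1/4}\frac{Q_{M,m}^2}{M^{2(d-1)}}\Big)$$
is integrable, and so is finite almost everywhere. Since $m$ runs over powers of two, the Cauchy–Schwarz inequality gives $\sum_m(P_{M,m}+Q_{M,m})=o(M^{d-1})$. With (22), this yields $\limsup_NN^{1-d}\sum_{|k|=N}D_k\lesssim\varepsilon$. Letting $\varepsilon\downarrow0$ proves (i) and (ii).

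For (iii), note that $(D_k-1)_+\le D_k^{M,m}$ by (22). By (20) and (21),
$$\sum_{M,m}M^{-2(d-1)}\sum_{k\in K}(D_k^{M,m})^2\mathbf 1_{[k\in\Omega]}$$
is integrable. At almost every $x$, the indicators equal one for all but finitely many pairs $(M,m)$. This proves (iii). ∎
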